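# Testing Correlation Clustering with Missing Labels: Near-Optimal Bounds for General Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering, pairs of items are labeled similar or dissimilar, and we seek a partition that contradicts few labels. When every pair is labeled, testing whether a perfect clustering exists or every clustering contradicts $\varepsilon\binom n2$ labels takes $\widetilde\Theta(1/\varepsilon)$ queries. For general signed graphs, where labels may be missing, the best bound we know of is $\widetilde O(1/\varepsilon^7)$, and Deng, Gao, He and Wang (2026) left this case open. We show that its query complexity is $\widetilde\Theta(1/\varepsilon^{3/2})$. More generally, if each vertex misses at most a $\mu$ fraction of its labels, the query complexity is
$$\widetilde\Theta\big(1/\varepsilon+(\mu/\varepsilon)^{3/2}\big)\qquad\text{for every }\mu\in[0,1].$$
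Thus an adversary can erase an $\varepsilon^{1/3}$ fraction of the labels at every vertex while increasing the complexity only by logarithmic factors. Our tester always accepts clusterable graphs, tolerates noise, and runs in time matching its query bound. Adaptivity is essential: non-adaptive testers need $\widetilde\Omega(1/\varepsilon^2)$ queries once $\mu$ is slightly larger than $\varepsilon$.

## 1 Introduction

Correlation clustering (Bansal et al., 2002) groups items using pairwise judgments. The input is a signed graph $G=(V,E^+\cup E^-)$ on $n$ vertices. A clustering pays one unit for each $(+)$ edge that it cuts and each $(-)$ edge that it does not cut. A graph with a clustering of cost zero is called *clusterable*. In social networks, this property is known as weak structural balance (Davis, 1967).

Property testing asks how few pairs must be inspected to distinguish clusterable graphs from those of cost at least $\varepsilon\binom n2$. This is well understood when all pairs are labeled. Deng et al. (2026) showed that the subgraph induced by $O(1/\varepsilon)$ random vertices suffices. Goldreich & Ron (2011), studying the equivalent clique-collection property, gave an adaptive tester with $\widetilde O(1/\varepsilon)$ queries.

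In most data sets, however, many pairs have no label. A complete graph that is not clusterable contains a triangle with exactly one $(-)$ edge, whereas in a general signed graph every obstruction may be a long cycle. Deng et al. (2026, Section 5) identify this lack of local witnesses as the barrier to their method and pose general signed graphs as an open direction. To our knowledge, the best bound stated for this setting is the two-sided $\widetilde O(1/\varepsilon^7)$-query tester of Adriaens & Apers (2023), which takes time exponential in $1/\varepsilon$.

### 1.1 Our Contributions

Call a signed graph *$\mu$-incomplete* if each vertex belongs to at most $\mu n$ unlabeled pairs. Complete graphs are the case $\mu=0$, and every signed graph is $1$-incomplete. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(2/\varepsilon)$.

- We test clusterability of $\mu$-incomplete graphs with $\widetilde O(1/\varepsilon+(\mu/\varepsilon)^{3/2})$ queries and time.
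- We prove a matching lower bound for every $\mu$, even for two-sided error.
- We show that the non-adaptive complexity is $\widetilde\Theta(1/\varepsilon^2)$ once $\mu$ exceeds a constant times $\varepsilon\log^2(1/\varepsilon)$.

Table 1: Query complexity of testing clusterability.

| Setting | Previous U.B. | Our U.B. | Our L.B. |
|---|---|---|---|
| General signed graphs | $\widetilde O(1/\varepsilon^7)$ | $\widetilde O(1/\varepsilon^{3/2})$ | $\Omega(1/\varepsilon^{3/2})$ |
| $\varepsilon^{1/3}\le\mu\le1$ | $\widetilde O(1/\varepsilon^7)$ | $\widetilde O((\mu/\varepsilon)^{3/2})$ | $\Omega((\mu/\varepsilon)^{3/2})$ |
| $\varepsilon\le\mu\le\varepsilon^{1/3}$ | $\widetilde O(1/\varepsilon^7)$ | $\widetilde O(1/\varepsilon)$ | $\Omega(1/\varepsilon)$ |
| General, non-adaptive | $\widetilde O(1/\varepsilon^7)$ | $\widetilde O(1/\varepsilon^2)$ | $\widetilde\Omega(1/\varepsilon^2)$ |

Our main result is the upper bound.

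**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $\mu\in[0,1]$. There is a randomized algorithm that, given $\varepsilon$, $\mu$ and a $\mu$-incomplete signed graph $G$, behaves as follows.*

- *If $G$ is clusterable, it always answers "YES".*
- *If $G$ is $\varepsilon$-far from clusterable, it answers "NO" with probability $\ge0.9$.*
- *If $G$ is $\delta$-close to clusterable, for a suitable $\delta=\widetilde\Omega\big(\varepsilon/\sqrt{1+\mu/\varepsilon}\big)$, it answers "YES" with probability $\ge0.9$.*

*It uses $\widetilde O(1/\varepsilon+(\mu/\varepsilon)^{3/2})$ queries and time.*

The tolerance $\delta$ is always $\widetilde\Omega(\varepsilon^{3/2})$. For comparison, the tester of Deng et al. (2026) for complete graphs tolerates noise of order $\varepsilon^2$.

The algorithm samples a small subgraph, picks a root, and walks along $(+)$ edges by probing random pairs. It probes mainly the root's *pool*, the vertices with no $(-)$ edge to the root. The analysis has three parts.

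1. A far graph contains a *core*, a set in which every candidate cluster is expensive. Cores survive sampling.
2. A walk that reaches a core is likely enough to expose a contradiction. This rests on an inequality between cuts and energy in simple graphs that does not depend on the degrees (Lemma B.2).
3. Walks must reach the core in the first place. This is not automatic, because pools depend on the root and so the walks need not preserve the uniform distribution. The tester therefore checks each walk against the pool of its endpoint. A failed check exposes a contradiction, and walks that pass are reversible.

We prove Theorem 1 in Section 3, with its two main lemmas proved in Appendices A–D. The next two theorems are proved in Appendix E.

**Theorem 2.** *Let $\varepsilon$ be sufficiently small, let $\mu\in[0,1]$, and let $n$ be sufficiently large in terms of both. Any algorithm that distinguishes clusterable from $\varepsilon$-far $\mu$-incomplete graphs with probability $\ge2/3$ makes $\Omega(1/\varepsilon+(\mu/\varepsilon)^{3/2})$ queries.*

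**Theorem 3.** *In the setting of Theorem 2, if $\mu\ge11\varepsilon\lceil\log_2(1/\varepsilon)\rceil^2$, the non-adaptive query complexity is $\widetilde\Theta(1/\varepsilon^2)$.*

**Further Comparison with Related Work.** He (2026), Bei & Wu (2026) and Bender & Krauthgamer (2026) recently showed that $O(1/\varepsilon^2)$ sampled vertices estimate dense Max-Cut and related problems within $\varepsilon n^2$. Even if carried over to an unbounded number of clusters, that route would give $\widetilde O(1/\varepsilon^4)$ queries. Our problem can also be read as erasure-resilient testing (Dixit et al., 2018) of clique collections.

Several of our ingredients have precedents.

- Adriaens & Apers (2023) walk on $(+)$ edges and look for a $(-)$ edge among the visited vertices in the bounded-degree model, following Goldreich & Ron (1999).
- For bipartiteness, Gonen & Ron (2007) obtained $\widetilde O(1/\varepsilon^{3/2})$ queries when all degrees are $O(\varepsilon n)$. Bogdanov & Li (2010) pursued the plan of sampling first and then searching adaptively on general inputs, conditionally on a sampling conjecture.
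- Our sampling lemma uses an auxiliary sample to shrink a union bound, as in Goldreich et al. (1998) and Barak et al. (2011).
- We use level-set estimates as in Benjamini & Kozma (2005), recursive sparse cuts as in Kannan et al. (2004), and second moments of occupation times as in Benjamini et al. (1995).
- Theorem 2 applies the argument of Bogdanov & Trevisan (2004) inside blocks. Theorem 3 adapts the super-cycle construction of Goldreich & Ron (2011).

## 2 Preliminaries

**Notation.** Each pair of distinct vertices is positive, negative or unlabeled, and a query reveals which. To *read the row* of $v$ is to query all pairs containing $v$. Let $P(v)$ consist of $v$ and its positive neighbors. The *pool* $\Gamma(v)$ consists of $P(v)$ and the vertices whose pair with $v$ is unlabeled. We write $e^+(A,B)$ for the number of positive edges between disjoint sets $A,B$, and $e^-(A)$ for the number of negative edges inside $A$.

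A *sample* of size $s$ is the signed graph on $s$ independent uniform draws from $V$. Two draws of the same vertex are treated as distinct vertices joined by a positive edge.

**Definition 1** (Far and close). $G$ is *$\varepsilon$-far* from clusterable if every clustering costs at least $\varepsilon\binom n2$. It is *$\delta$-close* if some clustering costs at most $\delta\binom n2$.

A *bad cycle* is a negative edge together with a positive path between its endpoints. A clusterable graph has no bad cycle, and neither does any sample from it.

**Definition 2** (Core). A vertex set $Z$ is a *$\theta$-core* if
$$e^+(A,Z\setminus A)+e^-(A)\ge\theta|A|\qquad\text{for all }A\subseteq Z.$$

To *peel* a set at threshold $\theta$, repeatedly remove a subset that violates this inequality. What remains is a $\theta$-core, possibly empty. The positive edges leaving the removed subsets and the negative edges inside them number at most $\theta$ per removed vertex.

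**Definition 3** (Walk). Fix $\tau>0$. In a *walk in $Y$*, each vertex $y\in Y$ has an independent Poisson clock of rate $1$. When that clock rings, the walker queries the pair formed by its current vertex and $y$, and moves to $y$ if the pair is positive. The walk stops at an independent exponential time of mean $\tau$.

A walk in $Y$ makes at most $\tau|Y|$ queries in expectation.

**Proposition 2.1** (Chernoff bound). *Let $X$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EX\ge t$, then $\Pr[X\le t/2]\le e^{-t/8}$. If $\mathbb EX\le t$, then $\Pr[X\ge2t]\le e^{-t/3}$.*

## 3 Upper Bound for Testing Clusterability

Let $L=\lceil C_0\ln(2/\varepsilon)\rceil$ for a large absolute constant $C_0$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$, so we may assume that $L$ is much larger than all of them.

---

**Algorithm 1. One round of search for a bad cycle**

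**Input:** A signed graph $H$ on $s$ vertices; parameters $U,\tau\ge1$. Let $\rho=7U$.

1. Choose a uniform root $r$ and read its row in $H$.
2. If $|P(r)|\ge4U$, choose a uniform $r'\in P(r)$ and read its row. Then repeat $s$ times: choose $a\in P(r')$, $b\in P(r)$ and $w\in V(H)$ uniformly, and query $(a,w)$ and $(b,w)$.
3. If $|\Gamma(r)|\le\rho$, do the following.
   - (a) Run a walk in $\Gamma(r)$ from $r$, and read the row of its endpoint $x$.
   - (b) Replay its trajectory. For each $y\in V(H)$, query the pair (current vertex, $y$) at Poisson rate $1/\tau$. These are the *slow probes*. If $|\Gamma(x)|\le\rho$, also query it at rate $1$ for each $y\in\Gamma(x)\setminus\Gamma(r)$. These are the *fast probes*.
   - (c) Run two independent walks in $\Gamma(r)$ from $x$.
4. The round *succeeds* if the queried pairs contain a bad cycle.

---

Only the order in which clocks ring matters, so a round can be simulated in discrete time. For the replay, we draw the slow clocks and $\rho$ spare clocks during step 3(a), and assign the spare clocks once $x$ is known. Step 4 is a connected-components computation. A round therefore takes $O(s+\tau\rho)$ expected queries and time.

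---

**Algorithm 2. Testing clusterability with missing labels**

**Input:** A signed graph $G$; parameters $\varepsilon,\mu$.

1. For each *scale* $\theta=2^j\varepsilon/8<1$, with $j=0,1,\dots$, set
$$s=\lceil L^4/\theta\rceil,\quad U=\lceil2\mu s+L\rceil,\quad\rho=7U,\quad\tau=L^8\min\{\rho,\sqrt{1+\mu/\varepsilon}\}.$$
Run Algorithm 1 on each of $\lceil L^7\theta/\varepsilon\rceil$ independent samples of size $s$.
2. Return "NO" if some round succeeds, and "YES" otherwise.

---

There are at most $L$ scales. The analysis rests on two lemmas.

**Lemma 3.1.** *If $G$ is $\varepsilon$-far from clusterable, then at some scale $\theta$ the sample contains a $1$-core $Z$ with $\mathbb E|Z|/s=\Omega(\varepsilon/(\theta L))$.*

**Lemma 3.2.** *Suppose that every vertex of $H$ belongs to at most $U$ unlabeled pairs, that $Z$ is a $1$-core in $H$, and that*
$$L\ge200\ln(s\tau\rho),\qquad\tau^2\ge L^4\rho.\tag{1}$$
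*Then Algorithm 1 succeeds with probability at least $L^{-5}(|Z|/s-\xi)$, where $\xi=L^8\rho/\tau^2$ if $\tau<4L^3\rho$, and $\xi=0$ otherwise.*

*Proof of Theorem 1.* Clusterable graphs are always accepted. Since $s=O(L^4/\varepsilon)$ and $\rho=O(L^4(1+\mu/\varepsilon))$, condition (1) holds. Call a sample *regular* if each of its vertices is in at most $U$ unlabeled pairs. By Proposition 2.1, a sample is irregular with probability at most $se^{-L/6}\le(\varepsilon/L)^{20}$.

**Complexity.** Each scale has $\widetilde O(1/(\varepsilon s))$ rounds. If $\mu s\le L$, then $\tau\rho\le L^8\rho^2=\widetilde O(1)$. Otherwise $\tau\rho=\widetilde O(\mu s\sqrt{1+\mu/\varepsilon})$. The expected total is therefore
$$\widetilde O\big(1/\varepsilon+(\mu/\varepsilon)\sqrt{1+\mu/\varepsilon}\big)=\widetilde O\big(1/\varepsilon+(\mu/\varepsilon)^{3/2}\big).$$
For a worst-case bound, stop and answer "YES" after $100$ times this many steps. This reduces the rejection probability by at most $0.01$.

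**Far graphs.** Take the scale given by Lemma 3.1. If $\xi\ne0$, then $\tau=L^8\sqrt{1+\mu/\varepsilon}$ and $\rho>L^5/4$. Hence $\rho=O(\mu L^4/\theta)$ and $\xi=O(\varepsilon/(\theta L^4))$. By Lemma 3.2, each round succeeds with probability at least
$$L^{-5}\big(\mathbb E|Z|/s-(\varepsilon/L)^{20}-\xi\big)=\Omega\big(\varepsilon/(\theta L^6)\big).$$
All rounds at this scale fail with probability $e^{-\Omega(L)}\le0.01$.

**Close graphs.** Flip at most $\delta\binom n2$ signs to obtain a clusterable graph $G'$ with the same unlabeled pairs. With the same random choices, the runs on $G$ and $G'$ agree until a flipped pair is queried. It suffices to bound the probability of that event in the run on $G'$.

Fix a regular sample $H$ from $G'$. We claim that a round queries each fixed pair $O(\tau/s)$ times in expectation. Step 1 contributes $O(1/s)$. Let $C$ be the positive connected component of the root. It contains no negative edge.

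If step 2 runs, then $|C|\ge4U$, so $|P(v)|\ge|C|-U\ge3|C|/4$ for all $v\in C$. Thus each of $r',a,b$ equals a given vertex with probability at most $4/(3s)$, and step 2 contributes $O(1/s)$.

In step 3 we have $C\subseteq\Gamma(r)$. The trajectories therefore have the same law as those of walks in $V(H)$, which preserve the uniform distribution. Each walk spends expected time at most $\tau/s$ at a given vertex, and $x$ equals that vertex with probability at most $1/s$. This proves the claim.

A sample contains at most $\delta s^2$ flipped pairs in expectation. So a round queries one with probability $O(\delta\tau s)+(\varepsilon/L)^{20}$. For $\delta=\varepsilon/(L^{21}\sqrt{1+\mu/\varepsilon})$, the sum over all rounds is $O(1/L)\le0.1$. $\square$

## 4 Discussion and Conclusion

The price of missing labels is the term $(\mu/\varepsilon)^{3/2}$. It is the cost of finding a cycle in a random graph of density $\varepsilon/\mu$, and Theorem 1 shows that no $\mu$-incomplete input is substantially harder than that.

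We have not optimized the logarithmic factors, which are large. Our parameter $\mu$ bounds the missing labels at every vertex, and we leave open whether the same trade-off holds when only their total number is bounded. It would also be interesting to determine the best tolerance achievable with the query bound of Theorem 1.

## A Missing Proof of Lemma 3.1

We first show that cores survive sampling.

**Lemma A.1.** *Let $Z$ be a nonempty $\eta|Z|$-core, where $0<\eta\le1$. Let $m\ge2$ satisfy $\eta m\ge C_1\ln^3m$ for a large absolute constant $C_1$. Then a sample of $3m$ uniform vertices of $Z$ contains a $1$-core of expected size $\Omega(m)$.*

*Proof.* Use the $k=3m+1$ colors $1,\dots,3m,*$. A colored pair is *violated* if it is positive and its colors differ, or if it is negative and its colors are equal and not $*$. For three lists $X_1,X_2,X_3$ of vertices of $Z$, let $x_i$ be independent uniform entries of $X_i$, and define
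$$\operatorname{val}(X_1,X_2,X_3)=\min\Big(\eta\sum_i\Pr[x_i\text{ has color }*]+\sum_{i<j}\Pr[(x_i,x_j)\text{ is violated}]\Big).$$
The minimum is over all colorings of the entries.

**Step 1: $\operatorname{val}(Z,Z,Z)\ge\eta/2$.** Fix a coloring, and let $\sigma$ be the fraction of vertices colored $*$ in all three lists. Partition the other vertices into classes: for each $a\ne*$, those colored $a$ in all three lists form a class, and the rest are singletons.

Each edge $uv$ yields six pairs of entries from different lists, and these pairs form a 6-cycle. If $uv$ is positive and none of them is violated, then all six entries have one color. So each positive edge leaving a class yields a violated pair. So does each negative edge inside a class. Summing the core inequality over the classes counts each edge at most twice, which gives at least $\eta(1-\sigma)|Z|^2/2$ violated pairs. The objective is at least $3\eta\sigma+\eta(1-\sigma)/2\ge\eta/2$.

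**Step 2: sampling one list.** Fix $X_2,X_3$, and let $S$ be a list of $m$ independent uniform vertices of $Z$. We show that
$$\operatorname{val}(Z,X_2,X_3)\le8\,\mathbb E\operatorname{val}(S,X_2,X_3)+O(\ln^3m/m).\tag{2}$$
Let $y$ be the coloring of $X_2,X_3$ in an optimum for $(S,X_2,X_3)$. For a vertex $w\in Z$ given color $a$, let $c(w,a)$ be the expectation over $x_2,x_3$ of
$$\tfrac13\big(\eta\mathbf 1[a=*]+\mathbf 1[(w,x_2)\text{ is violated}]+\mathbf 1[(w,x_3)\text{ is violated}]\big)\in[0,1].$$
Put $c(w)=\min_ac(w,a)$. Let $\pi$ and $\pi_S$ denote averaging over $Z$ and over $S$. The best extension of $y$ to the first list costs $3\pi(c)$ or $3\pi_S(c)$ respectively, plus the same nonnegative term. It thus suffices to prove $\mathbb E\pi(c)\le8\,\mathbb E\pi_S(c)+O(\ln^3m/m)$.

Fix $\alpha\in[1/m,1]$. Independently of $S$, draw a list $T$ of $q=\lceil12\ln(km)/\alpha\rceil$ independent copies of $(x_2,x_3)$. Define $\hat c$ like $c$, using averages over $T$, and let $B=\{w:\hat c(w)\ge\alpha/2\}$. Condition on $S$, which fixes $y$. By Proposition 2.1 and a union bound over colors:

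- if $c(w)\ge\alpha$, then $\Pr_T[w\notin B]\le1/m$;
- if $c(w)<\alpha/4$, then $\Pr_T[w\in B]\le1/m$.

Now condition on $T$ instead. The set $B$ is determined by the colors of the entries in $T$, so it lies in a family of at most $k^{2q}$ sets that is independent of $S$. Each fixed set $B'$ satisfies
$$\mathbb E\,e^{(m/2)(\pi(B')-2\pi_S(B'))}=\big[e^{\pi(B')/2}\big(1-(1-1/e)\pi(B')\big)\big]^m\le1.$$
Summing over the family and using Jensen's inequality gives $\mathbb E[\pi(B)-2\pi_S(B)]\le4q\ln k/m$. Together, these bounds give
$$\mathbb E\,\pi\{c\ge\alpha\}\le2\,\mathbb E\,\pi_S\{c\ge\alpha/4\}+O\big(\ln^2m/(\alpha m)\big).$$
Integrating over $\alpha\in[1/m,1]$, and adding $1/m$ for smaller $\alpha$, proves (2).

**Step 3: peeling the sample.** Split the sample into lists $S_1,S_2,S_3$ of length $m$. Step 1 and three applications of (2) give $\mathbb E\operatorname{val}(S_1,S_2,S_3)\ge\eta/1024-O(\ln^3m/m)$.

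Peel the sample at threshold $1$, leaving a $1$-core $Z^*$. Give each removed subset its own color, and color $Z^*$ with $*$. At most $3m$ pairs are violated, so $\operatorname{val}(S_1,S_2,S_3)\le(\eta|Z^*|+3)/m$. Hence $\mathbb E|Z^*|=\Omega(m)$ when $C_1$ is large. $\square$

*Proof of Lemma 3.1.* Let $\theta_j=2^j\varepsilon/8$ and $Z_{-1}=V$. Obtain $Z_j$ by peeling $Z_{j-1}$ at threshold $\theta_jn$. The core inequality for a single vertex shows that a nonempty $Z_j$ has $|Z_j|>\theta_jn$. In particular, $Z_j$ is empty once $\theta_j\ge1$. The removed subsets thus form a clustering, and
$$\varepsilon n^2/4\le\varepsilon\tbinom n2\le\theta_0n^2+\sum_{j\ge0}2\theta_jn|Z_j|.$$
So at some scale $\theta$ there is a $\theta n$-core of size $zn$, with $z\ge\varepsilon/(16\theta L)$ and $z\ge\theta$.

Since $zs\ge L^4$, with probability at least $1/2$ the sample has at least $zs/2$ draws in this core. Conditioned on their positions, these draws are independent and uniform in the core. Apply Lemma A.1 with $\eta=\theta/z$ and $m=\lfloor zs/6\rfloor$. Its hypothesis holds because $\eta m\ge L^4/7$ and $\ln m\le L$. We obtain a $1$-core of expected size $\Omega(zs)$. $\square$

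## B Preliminaries on Random Walks

Fix $Y$, and let $\Delta$ be the unnormalized Laplacian of the positive graph induced on $Y$. The *energy* of a function $f$ on a graph is $\mathcal E(f)=\sum_{xy}(f(x)-f(y))^2$, summed over the edges.

Let $\ell(x)$ be the time that a walk in $Y$ spends at $x$. For a walk from $v$, its mean is $g(v,x)$, where $g=(\Delta+I/\tau)^{-1}$. The matrix $g$ is symmetric and positive definite, and its rows sum to $\tau$. The walk ends at $x$ with probability $g(v,x)/\tau$. Splitting according to which visit comes first and using the Markov property gives
$$\mathbb E_v[\ell(x)\ell(y)]=\big(g(v,x)+g(v,y)\big)g(x,y).\tag{3}$$

**Lemma B.1.** *Let $\lambda>0$ and $f=\min\{g(v,\cdot),\lambda\}$. Then $\mathcal E(f)\le\lambda$. Moreover, if $g(v,\cdot)\ge\lambda$ on a set $B$, then $\sum_{x,y\in B}g(x,y)\ge\lambda|B|^2$.*

*Proof.* Truncation preserves the signs of differences and does not increase their size. Hence
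$$\mathcal E(f)\le\langle f,g^{-1}f\rangle\le\langle f,(\Delta+I/\tau)g(v,\cdot)\rangle=f(v)\le\lambda.$$
By Cauchy–Schwarz, $\lambda^2|B|^2=\langle f,\mathbf 1_B\rangle^2\le\langle f,g^{-1}f\rangle\langle\mathbf 1_B,g\mathbf 1_B\rangle$. $\square$

The next lemma is the source of the exponent $3/2$. Since $k$ vertices span at most $k^2/2$ edges, many edges of a large cut must jump over many vertices in any ordering.

**Lemma B.2.** *Let $f$ be a real function on a simple graph with vertex weights $\nu\ge1$. Let $\alpha<\beta$ and $0<\phi\le1$. Suppose that for each $t\in(\alpha,\beta]$, at least $\phi\,\nu(A_t)$ edges leave $A_t=\{f\ge t\}$. Then*
$$\nu(A_\beta)\le10^6\,\frac{\mathcal E(f)^2}{\phi^3(\beta-\alpha)^4}.$$

*Proof.* Assume $A_\beta\ne\emptyset$. Fix $j\ge0$, and put $D=2^j\nu(A_\beta)$, $c=\phi D$ and $k=\lfloor\sqrt c\rfloor$. Let $I_j$ be the interval of $t\in(\alpha,\beta]$ with $D\le\nu(A_t)<2D$.

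Fewer than $2D$ vertices have values in $I_j$. List these values in order, with multiplicity, and cut $I_j$ at every $(k+1)$-st one. This gives at most $2D/(k+1)+1\le3D/\sqrt c$ open intervals, each containing the values of at most $k$ vertices.

Let $J$ be one of these intervals, of positive length, with midpoint $t$. At least $c$ edges leave $A_t$, and at most $k^2/2\le c/2$ of them have both values in $J$. The values at the ends of each remaining edge span at least half of $J$. The squared span of an edge is at least the sum of its squared overlaps with the intervals. So, by Cauchy–Schwarz,
$$\mathcal E(f)\ge\frac c8\sum_J|J|^2\ge\frac c8\cdot\frac{|I_j|^2}{3D/\sqrt c}=\frac{\phi^{3/2}D^{1/2}}{24}|I_j|^2.$$
Summing over $j$ gives $\beta-\alpha\le\sqrt{24\,\mathcal E(f)}\,\phi^{-3/4}\nu(A_\beta)^{-1/4}\sum_{j\ge0}2^{-j/4}$. The series is less than $6.3$, and the claim follows. $\square$

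## C Finding a Bad Cycle from One Root

In Appendices C and D we assume the hypotheses of Lemma 3.2. Let $\psi(r)$ be the probability that Algorithm 1 succeeds when its root is $r$.

**Lemma C.1.** *Let $Y=\Gamma(r)$ have size at most $\rho$, and let $g$ be the matrix of Appendix B for $Y$. Let $\lambda>0$ and $S=\{x\in Z\cap Y:g(r,x)\ge\lambda\}$. If $\lambda^2|S|\ge L^6$, then $\psi(r)\ge\lambda|S|/(\tau L^3)$.*

We first find well-connected sets where $g(r,\cdot)$ is large. An *exit* is a positive edge from $Y$ to $V(H)\setminus Y$. Let $\operatorname{out}(x)$ count the exits at $x$. For $x\in C\subseteq Y$, let $d_C(x)$ be $\operatorname{out}(x)$ plus the number of negative edges from $x$ into $C$. Put $d(C)=\sum_{x\in C}d_C(x)$. For nonempty $C$ with $d(C)\ge|C|/2$, define
$$\kappa_C=|C|/d(C)\le2,\qquad\nu_C(x)=1+\kappa_Cd_C(x),$$
so that $\nu_C(C)=2|C|$. Such a set is a *piece* if
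$$e^+(A,C\setminus A)\ge\nu_C(A)/L\qquad\text{for all }A\subseteq C\text{ with }|A|\le|C|/2.$$

**Claim C.2.** *There is a set $W$ with $S\subseteq W\subseteq Z\cap Y$ on which $g(r,\cdot)\ge\lambda/2$, and which contains disjoint pieces covering at least half of it.*

*Proof.* Consider $f=\min\{g(r,\cdot),\lambda\}$ on the positive graph induced on $Z\cap Y$. If the hypothesis of Lemma B.2 held with $\nu=1$, $\phi=1/8$ and $(\alpha,\beta)=(\lambda/2,\lambda)$, then Lemma B.1 would give $|S|=O(1/\lambda^2)$, a contradiction. So some level set $W=A_t$ with $t\in(\lambda/2,\lambda]$ satisfies $e^+(W,(Z\cap Y)\setminus W)\le|W|/8$.

Start from the partition $\{W\}$. While some part $C$ has $d(C)\ge|C|/2$ and is not a piece, split it along a violating set $A$. Give each part the potential $|C|\ln\big(|C|(1+d(C))\big)$. The total potential is nonnegative and is initially at most $3|W|\ln s$. We have $d(A)\le d(C)$ and $d(C\setminus A)\le d(C)-\sum_{x\in A}d_C(x)$. So a split lowers the potential by at least
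$$|A|\ln2+\frac{|C|}2\cdot\frac{\sum_{x\in A}d_C(x)}{1+d(C)}\ge\frac{\nu_C(A)}4.$$
It cuts fewer than $\nu_C(A)/L$ positive edges. By (1), at most $12|W|\ln s/L\le|W|/16$ positive edges are cut in all.

A final part that is not a piece has $d(C)<|C|/2$. The core inequality gives $|C|\le e^+(C,(Z\cap Y)\setminus C)+d(C)$, and hence $|C|\le2e^+(C,(Z\cap Y)\setminus C)$. These parts have total size at most $2(|W|/8+2|W|/16)=|W|/2$. $\square$

Fix these pieces, and write $\nu=\nu_C$ on each piece $C$. For $v\in Y$, let $m_C(v)$ be an unweighted median of $g(v,\cdot)$ on $C$. Put $K=16\cdot10^6L^3$. The next claim says that $g(v,\cdot)$ varies little within pieces.

**Claim C.3.** *Let $v\in Y$ and $t>0$.*

1. *In the pieces with $m_C(v)\le t/2$, the vertices with $g(v,x)\ge t$ have total $\nu$-weight at most $K/t^2$.*
2. *In the pieces with $m_C(v)\ge t$, the vertices with $g(v,x)\le t/2$ have total $\nu$-weight at most $K/t^2$.*
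3. *Let $T$ be a union of pieces, and let $B\subseteq T$ contain at least three quarters of each of them. Then*
$$\sum_{x\in T}\nu(x)g(v,x)\le19\tau,\qquad\sum_{x\in T}\nu(x)g(v,x)^2\le32\sum_{x\in B}g(v,x)^2+KL.$$

*Proof.* Let $f=\min\{g(v,\cdot),t\}$, and let $\mathcal E_C$ be its energy inside $C$. By Lemma B.1, $\sum_C\mathcal E_C^2\le(\sum_C\mathcal E_C)^2\le t^2$. For (1), apply Lemma B.2 in each relevant piece to $f$, with $\phi=1/L$ and $(\alpha,\beta)=(t/2,t)$. For (2), apply it to $-f$ with $(\alpha,\beta)=(-t,-t/2)$. In both cases the level sets contain at most half of $C$, so the hypothesis holds. Summing over pieces gives the bound $K/t^2$.

For (3), a piece in $T$ with $m_C(v)>t/2$ has at least $|C|/4=\nu(C)/8$ vertices of $B$ with $g(v,x)>t/2$. Together with part 1, this gives
$$\nu\{x\in T:g(v,x)\ge t\}\le8\,|\{x\in B:g(v,x)>t/2\}|+K/t^2.$$
The left side is also at most $2\rho$, and it vanishes for $t>\tau$. Integrate in $t$, using the bound $2\rho$ for $t<\tau/\rho$. The first sum is at most $2\tau+16\tau+K\rho/\tau\le19\tau$. Next integrate against $2t\,dt$, using the bound $2\rho$ for $t<1/\rho$. The second sum is at most $2+32\sum_Bg(v,x)^2+2K\ln(\tau\rho)$, and $\ln(\tau\rho)\le L/200$. $\square$

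*Proof of Lemma C.1.* Call a piece *open* if its exits number at least $d(C)/2$, and *closed* otherwise. The pieces of one kind cover at least $|W|/4$ vertices.

**Case 1 (open pieces).** For $x$ in an open piece $C$, let $a(x)=\kappa_C\operatorname{out}(x)/2$, and let $a=0$ elsewhere. Then $a(x)\le\min\{\operatorname{out}(x),\nu(x)\}$ on open pieces, and $\sum_{x\in C}a(x)\ge|C|/4$.

For the walk of step 3(a), put $X=\sum_xa(x)\ell(x)/\tau$. Then $\mathbb EX\ge\lambda|W|/(32\tau)$. By equation (3) and Claim C.3(3),
$$\mathbb EX^2=\frac2{\tau^2}\sum_xa(x)g(r,x)\sum_ya(y)g(x,y)\le38\,\mathbb EX.$$
Given the trajectory, the number of slow probes that hit exits is Poisson with mean at least $X$. Each such probe closes a bad cycle, since the outer end of an exit has a negative edge to $r$. By Cauchy–Schwarz,
$$\psi(r)\ge\mathbb E[1-e^{-X}]\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac{\mathbb EX}{39}\ge\frac{\lambda|S|}{\tau L^3}.$$

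**Case 2 (closed pieces).** Call $v\in Y$ *good* if two independent walks in $Y$ from $v$ expose a bad cycle with probability at least $L^{-2}$. Let $\mathcal C$ be the family of closed pieces in which at least three quarters of the vertices are not good. Let $B$ be the set of vertices in these pieces that are not good. We claim that
$$\sum_{x\in B}g(v,x)^2\le1600KL\qquad\text{for all }v\in B.\tag{4}$$

Assume this for now. Lemma B.1 and Cauchy–Schwarz give
$$\tfrac\lambda2|B|^2\le\sum_{v,x\in B}g(v,x)\le|B|\sqrt{1600KL|B|}.$$
Thus $|B|\le6400KL/\lambda^2\le|W|/16$, since $\lambda^2|W|\ge L^6$. So $\mathcal C$ covers at most $|W|/12$ vertices. The other closed pieces cover at least $|W|/6$ vertices, of which at least $|W|/24$ are good. The walk of step 3(a) ends at a good vertex with probability at least $\lambda|W|/(48\tau)$. Step 3(c) then succeeds with probability at least $L^{-2}$, as required.

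It remains to prove (4). Let $v\in B$ maximize its left side, with value $M$, and suppose that $M>1600KL$. We show that $v$ is good, which is a contradiction.

*Choosing a level.* Vertices with $g(v,x)<1/\rho$ contribute at most $1$ to $M$. The other values lie in at most $L$ dyadic ranges. So some $t>0$ satisfies
$$t^2\,|\{x\in B:g(v,x)\ge t\}|\ge M/(8L).$$
Let $T$ be the union of the pieces in $\mathcal C$ with $m_C(v)\ge t/2$. By Claim C.3(1),
$$t^2|T|\ge M/(8L)-K\ge M/(16L)\ge100K.\tag{5}$$
By Claim C.3(2) at level $t/2$, the vertices of $T$ with $g(v,x)\le t/4$ have $\nu$-weight at most $4K/t^2\le|T|/25$.

*Weighting the negative edges.* Give each ordered negative pair $(x,y)$ inside a piece $C\subseteq T$ the weight $\omega(x,y)=\kappa_C$. Then $\omega$ is symmetric, $\omega\le2$, and $\sum_y\omega(x,y)\le\nu(x)$. The pieces are closed, so the total weight is at least $|T|/2$. Discard each pair with an endpoint where $g(v,\cdot)\le t/4$. The remaining weight is at least $|T|/2-2|T|/25\ge|T|/4$.

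*The second moment.* Run two independent walks from $v$. Let $N(x,y)$ count the rings of the clock of $y$ while the first walk is at $x$. Let $\ell'$ denote the occupation times of the second walk. Summing over the remaining pairs, define
$$X=\sum_{(x,y)}\omega(x,y)\frac{N(x,y)\,\ell'(y)}{g(v,x)\,g(v,y)}.$$
If $X>0$, the walks expose a bad cycle. Probing a negative pair does not move the walker. So, given the first trajectory, the variables $N(x,y)$ are independent Poisson with means $\ell(x)$. In particular, $\mathbb EX\ge|T|/4$. Equation (3) gives
$$\mathbb EX^2\le\frac{64}{t^2}\sum_{(x,y),(x',y')}\omega(x,y)\omega(x',y')g(x,x')g(y,y')+\frac{32}{t^2}\sum_{(x,y)}\omega(x,y)^2g(y,y).$$

Let $F=\sum_{x,x'\in T}\nu(x)\nu(x')g(x,x')^2$. The first sum is at most $F$, because $2g(x,x')g(y,y')\le g(x,x')^2+g(y,y')^2$. The second is at most
$$2\sum_{y\in T}\nu(y)g(y,y)\le\sum_{y\in T}\nu(y)\big(1+g(y,y)^2\big)\le2|T|+F.$$
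Apply Claim C.3(3) with $B\cap T$ to each of the two variables of $F$ in turn. By the maximality of $M$,
$$F\le32\sum_{x'\in B\cap T}\ \sum_{x\in T}\nu(x)g(x',x)^2+2KL|T|\le32|T|(32M+KL)+2KL|T|=O(M|T|).$$
Therefore, by (5),
$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=\Omega\Big(\frac{t^2|T|}M\Big)=\Omega(1/L).$$
This exceeds $L^{-2}$, so $v$ is good. $\square$

## D Missing Proof of Lemma 3.2

Let $\Psi=\sum_r\psi(r)$, so that a round succeeds with probability $\Psi/s$. At most $2\Psi$ vertices have $\psi(v)>1/2$. Split the other vertices of $Z$ into $Z_1$, where $|\Gamma(v)|\le6U$, and $Z_2$, where $|\Gamma(v)|>6U$.

**Claim D.1.** $|Z_1|\le8L^4\Psi+\xi s$.

*Proof.* Write $g_r$ for the matrix of Appendix B for the pool $\Gamma(r)$. Suppose that $x\in\Gamma(v)$ and that both $\Gamma(v)$ and $\Gamma(x)$ have size at most $\rho$. Let $q(v,x)$ be the probability, in a round with root $v$, that

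- the walk of step 3(a) ends at $x$,
- it stays inside $\Gamma(x)$, and
- no fast probe hits a positive edge.

The fast probes act as the clocks of $\Gamma(x)\setminus\Gamma(v)$. So $q(v,x)$ is also the probability that a walk in $\Gamma(v)\cup\Gamma(x)$ from $v$ ends at $x$ without leaving $\Gamma(v)\cap\Gamma(x)$. This is $1/\tau$ times the $(v,x)$ entry of the inverse of a symmetric matrix: the principal submatrix, indexed by the intersection, of $\Delta+I/\tau$ for the union. Hence
$$q(v,x)=q(x,v)\le g_x(x,v)/\tau.\tag{6}$$

Let $v\in Z_1$, and suppose that a round with root $v$ fails and has endpoint $x$. Then $P(x)\subseteq\Gamma(v)$, and so $|\Gamma(x)|\le7U=\rho$. Also the trajectory stays in $\Gamma(x)$, and no fast probe hits a positive edge. Indeed, a violation of any of these would close a bad cycle. Thus $\sum_xq(v,x)\ge1/2$.

This sum has at most $\rho$ terms, so the terms of size at least $1/(4\rho)$ add up to at least $1/4$. Sum over $v\in Z_1$ and apply (6):
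$$\frac{|Z_1|}4\le\sum_{r:|\Gamma(r)|\le\rho}\ \sum_\lambda\frac{2\lambda}\tau|S_\lambda(r)|,\qquad S_\lambda(r)=\{v\in Z\cap\Gamma(r):g_r(r,v)\ge\lambda\}.$$
Here $\lambda$ ranges over the at most $L$ values $2^i\tau/(4\rho)\le\tau$ with $i\ge0$.

If $\lambda^2|S_\lambda(r)|\ge L^6$, the corresponding term is at most $2L^3\psi(r)$ by Lemma C.1. Otherwise it is at most $2L^6/(\tau\lambda)\le8L^6\rho/\tau^2$. When $\tau\ge4L^3\rho$ we have $\lambda\ge L^3$, so terms of the second kind vanish. Summing proves the claim. $\square$

**Claim D.2.** $|Z_2|\le128\Psi$.

*Proof.* Fix a root $r$ with $p=|P(r)|\ge4U$, and define
$$Q=\{x:|P(x)\cap P(r)|\ge p/2\},\qquad Q_r=Q\cap P(r)\cap Z.$$
We first show that
$$\psi(r)\ge|Q_r|/(32p).\tag{7}$$
By the core inequality for $Q\cap Z$, we can select $|Q_r|$ distinct pairs $(a,w)$ with $a\in Q$, each either positive with $w\notin Q$ or negative with $w\in Q$. In the first case, $w$ has negative edges to at least $p/2-U\ge p/4$ vertices $b\in P(r)$. In the second case, at least $p/2$ vertices $b\in P(r)$ lie in $P(w)$. Either way, a trial of step 2 that picks $a$, $w$ and such a $b$ closes a bad cycle.

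Let $X\le p$ count the selected pairs with $a\in P(r')$. Since each $a$ lies in $Q$, we have $\mathbb EX\ge|Q_r|/2$. If $P(r')\not\subseteq\Gamma(r)$, the two rows already expose a bad cycle. Otherwise $|P(r')|\le2p$, and each trial succeeds with probability at least $X/(8ps)$. Some trial then succeeds with probability at least $1-e^{-X/(8p)}\ge X/(16p)$. This proves (7).

Now let $v\in Z_2$, so $|P(v)|>5U$. Since $\psi(v)\le1/2$, at least half of the vertices $r\in P(v)$ satisfy both $P(r)\subseteq\Gamma(v)$ and $P(v)\subseteq\Gamma(r)$, as otherwise the rows of $v$ and $r$ expose a bad cycle. For such $r$, each of $P(r)\setminus P(v)$ and $P(v)\setminus P(r)$ has size at most $U$. Hence $4U\le|P(r)|\le2|P(v)|$ and $v\in Q_r$. So each $v\in Z_2$ contributes at least $1/4$ to $\sum_r|Q_r|/|P(r)|$. By (7), this sum is at most $32\Psi$. $\square$

The two claims give $|Z|\le(130+8L^4)\Psi+\xi s\le L^5\Psi+\xi s$, which proves Lemma 3.2. $\square$

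## E Lower Bounds for Testing Clusterability

For each bound we give two input distributions. With probability $1-o(1)$ as $n\to\infty$, both produce $\mu$-incomplete graphs, the first clusterable and the second $\varepsilon$-far. It suffices to show that the transcripts of a deterministic algorithm with $q$ distinct queries are within total variation distance $1/4$.

*Proof of Theorem 2.* We use one observation twice. Suppose that pairs are labeled independently and that every fixed clustering has expected cost at least $2\varepsilon\binom n2$. Then the graph is $\varepsilon$-far with probability $1-o(1)$, by Proposition 2.1 and a union bound over at most $n^n$ clusterings.

For the bound $\Omega(1/\varepsilon)$, compare the all-positive complete graph with the complete graph in which each pair is independently negative with probability $2\varepsilon$. The latter is far by the observation, and the transcripts differ with probability at most $2\varepsilon q$.

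For the other term we may assume $\mu\ge12\varepsilon$. Split $V$ into $k=\lceil1/\mu\rceil$ nearly equal blocks, and make all pairs between blocks negative. The graph is then $\mu$-incomplete. Inside blocks, label each pair independently with probability $p=6k\varepsilon\le12\varepsilon/\mu$, and choose signs as follows.

- *First distribution.* Each vertex gets an independent uniform bit. A labeled pair is positive exactly when its bits agree. The graph is clusterable.
- *Second distribution.* Signs are independent and uniform. Every fixed clustering has expected cost at least $(3-o(1))\varepsilon\binom n2$, so the observation applies.

Consider the labeled pairs found so far inside blocks, and suppose that they form a forest. In the first distribution, the bits of each tree are determined up to an independent uniform flip. So a query between different trees has the same answer distribution in both cases. A query within a tree is unlabeled with probability $1-p$ in both cases. We can therefore couple the transcripts until a query within a tree returns a label.

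By Markov's inequality, more than $10pq$ labeled pairs are found inside blocks with probability at most $0.1$. A forest with $e$ edges has at most $e^2$ pairs within its trees. So the coupling fails with probability at most $0.1+p(10pq)^2$. This is below $1/4$ when $q\le p^{-3/2}/30$. $\square$

*Proof of Theorem 3.* For the upper bound, query all pairs in every sample of Algorithm 2. Each scale costs $\widetilde O(s/\varepsilon)=\widetilde O(1/\varepsilon^2)$ queries.

For the lower bound, let $h=\lceil\log_2(1/\varepsilon)\rceil$, $k=\lfloor1/(5\varepsilon h^2)\rfloor$ and $\gamma=1/(kh)\in[5\varepsilon h,10\varepsilon h]$. Independently give each vertex a uniform block in $[k]$, a uniform position in $\mathbb Z_h$, and a uniform bit. Pairs in different blocks are negative. A pair within a block is labeled exactly when its positions differ by $\pm1$. With high probability, every block has at most $11\varepsilon h^2n\le\mu n$ vertices.

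In the first distribution, a labeled pair within a block is positive exactly when its bits agree, so the graph is clusterable. In the second, we reverse this rule between positions $h-1$ and $0$.

The second graph is far. In each block, consider the $h$ groups of vertices with bit $0$, one for each position. With high probability, each has at least $\gamma n/3$ vertices. Choosing one vertex from each group always gives a bad cycle, and every clustering contradicts an edge of that cycle. A uniformly chosen cycle contains any fixed edge with probability at most $(\gamma n/3)^{-2}$. So every clustering costs at least $k(\gamma n/3)^2=\gamma n^2/(9h)\ge\varepsilon\binom n2$.

Fix a set of $q\le1/(32\gamma^2)$ queries. Condition on the blocks and positions, and let $F$ be the graph of queried labeled pairs within blocks. A cycle of $F$ shorter than $h$ cannot wind around $\mathbb Z_h$, so it uses an even number of edges between positions $h-1$ and $0$. If all cycles are this short, those edges form a cut of $F$. Flipping the bits on one side of the cut then shows that the two transcript distributions are identical.

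The query graph has at most $(2q)^{j/2}$ cycles of length $j$, since the squared eigenvalues of its adjacency matrix sum to $2q$. Each such cycle lies in $F$ with probability at most $(2\gamma)^{j-1}$. So $F$ has a cycle of length at least $h$ with probability at most
$$\sum_{j\ge h}(2q)^{j/2}(2\gamma)^{j-1}\le2^{-h}/\gamma\le1/5.$$
Hence $\Omega(1/\gamma^2)=\Omega\big(1/(\varepsilon\log(1/\varepsilon))^2\big)$ non-adaptive queries are necessary. $\square$
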